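# A Short Proof of the Sample Complexity Bound for Pure Exploration in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CombGame meta-algorithm of Jourdan, Mutný, Kirschner and Krause (2021) identifies the best answer in a combinatorial semi-bandit by letting online learners play against a best-response oracle. Their main theorem bounds its expected stopping time at every confidence level and yields asymptotic optimality. We give a short, self-contained proof of this theorem, with the same leading term, order of remainder and additive constant. The proof follows one nondecreasing potential, the optimistic reward collected by a fixed optimal allocation, and counts the steps it can take before the algorithm stops. The argument also shows that a single learner can replace the family of one learner per answer.

## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a feasible set of arms and sees one sample from each of them. In fixed-confidence pure exploration, it must answer a question about the unknown means with error probability at most $\delta$, in as few rounds as possible. The best achievable rate as $\delta\to0$ is determined by the value $D_\nu$ of a zero-sum game.

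Jourdan et al. (2021) proposed CombGame, which solves this game online and has oracle-efficient instances. Their Theorem 3 bounds its sample complexity for every $\delta$, with the optimal leading term. The difficulty is that the game depends on the correct answer. The algorithm substitutes a candidate answer, so in some rounds it plays the wrong game. The original proof analyses the rounds with a wrong candidate and those with a correct one by two separate chains of estimates.

**Contributions.** (1) We prove the theorem from one inequality, valid whatever the candidates were, which bounds a potential by a likelihood ratio statistic. (2) We show that the potential gains $D_\nu$ in a correct round and a fixed fraction of $D_\nu$ in a wrong one. Wrong rounds occur only while the potential is below a level that does not depend on $\delta$, so counting steps finishes the proof. (3) The argument ignores how rounds are shared among learners, so it also covers a single learner.

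### 1.1 Related Work

The lower bound, the stopping rule and tracking come from Garivier and Kaufmann (2016). Degenne et al. (2019) introduced the game algorithm with optimistic rewards. Their analysis was carried over to linear bandits by Degenne et al. (2020) and to semi-bandits by Jourdan et al. (2021). We keep its concentration events and the way it chains regret, best response and tracking. The concentration bound is the peeling argument of Garivier and Cappé (2011). Tzeng et al. (2023) study a different algorithm for semi-bandits.

Three later works are close to our argument. Réda et al. (2021) analyse a game algorithm with a single learner, whose gains are optimistic for the true game whichever answer is the candidate. They work with Gaussian noise, where the divergence is a squared norm, and centre the gains at an estimate projected on the model. Tirinzoni and Degenne (2022) organise their analysis around the information gathered against the alternatives to the true answer. Poiani et al. (2025) treat all rounds of Track-and-Stop together. They note that the true parameter is an alternative to every wrong candidate, and they compare with a fixed optimal allocation. Their algorithm uses an exact max-min oracle and forced exploration, and their remainder is of order $t^{3/4}$ up to logarithms.

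We use these ideas, but the results themselves do not cover CombGame. The steps we add are a weak form of optimism in wrong rounds (Lemma 3) and the count which shows that its weakness does not affect the leading term.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $d$ independent arms. Arm $a$ has mean $\mu_a$ and belongs to a known canonical one-parameter exponential family, in which mean $x$ has natural parameter $\theta_a(x)$. The family is $\sigma_a^2$-sub-Gaussian, that is, $d_{\mathrm{KL}}(x,y)\ge (x-y)^2/(2\sigma_a^2)$. This includes Gaussian arms. The divergence is extended by continuity when $x$ is an endpoint of the range of means. On vectors, $d_{\mathrm{KL}}$ and inequalities are read coordinatewise.

The actions $\mathcal A$ and the answers $\mathcal I$ are families of subsets of $[d]$, and the actions cover $[d]$. Playing $A_s\in\mathcal A$ in round $s$ reveals a fresh sample of each arm of $A_s$. For $v\in\mathbb R^{\mathcal A}$ we write $\tilde v=\sum_A v_A\mathbf 1_A\in\mathbb R^d$. Thus if $N_s$ counts the plays of each action up to round $s$, then $\tilde N_s$ counts the samples of each arm.

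The vector $\mu$ lies in a known set $\mathcal M$, on which the answer $I^*(\lambda)=\arg\max_{I\in\mathcal I}\langle\mathbf 1_I,\lambda\rangle$ is unique and not constant. Put $I^*=I^*(\mu)$. The *alternative* $\Lambda_I$ is the closure of $\{\lambda\in\mathcal M: I^*(\lambda)\ne I\}$.

**Boundedness.** As in Degenne et al. (2019), "$\mathcal M$ is bounded" means that its closure $\overline{\mathcal M}$ is a compact subset of the product of the open ranges of means. Let $X_a$ be the interval of means within which confidence intervals for arm $a$ are formed. It contains $\lambda_a$ for all $\lambda\in\overline{\mathcal M}$.

Under boundedness, Jourdan et al. (2021, Appendix G.5.2) take $d_{\mathrm{KL}}(\cdot,y)$ to be Lipschitz over the confidence intervals, that is, on $X_a$. We need less, namely a constant $\kappa\ge1$ such that for all $a$, $\lambda\in\overline{\mathcal M}$ and $x\in X_a$,

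$$
d_{\mathrm{KL}}(\mu_a,\lambda_a)\le\kappa\,\frac{(\lambda_a-\mu_a)^2}{8\sigma_a^2},
\qquad
d_{\mathrm{KL}}(x,\mu_a)\le\kappa\,\frac{(x-\mu_a)^2}{8\sigma_a^2}. \tag{1}
$$

Both bounds hold near $\mu_a$ by Taylor's formula. Away from $\mu_a$, the first follows from compactness and the second from the Lipschitz property. They also hold with $X_a$ the whole range of means for Gaussian arms, with $\kappa=4$, and for Bernoulli arms, where $d_{\mathrm{KL}}(x,y)\le (x-y)^2/(y(1-y))$. Appendix B treats unrestricted intervals in other families.

### 2.2 Sample Complexity Lower Bound

Let $\mathcal S_{\mathcal A}=\mathrm{conv}\{\mathbf 1_A:A\in\mathcal A\}$ and

$$
D_\nu=\max_{\tilde w\in\mathcal S_{\mathcal A}}\ \inf_{\lambda\in\Lambda_{I^*}}\langle\tilde w,d_{\mathrm{KL}}(\mu,\lambda)\rangle .
$$

The maximum is attained by upper semicontinuity. It is positive because $\mu$ is at positive distance from $\Lambda_{I^*}$ and some $\tilde w$ charges every arm. We fix a maximiser $\tilde w^*$, so that

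$$
\langle\tilde w^*,d_{\mathrm{KL}}(\mu,\lambda)\rangle\ge D_\nu\qquad\text{for all }\lambda\in\Lambda_{I^*}. \tag{2}
$$

A strategy with error probability at most $\delta$ on all of $\mathcal M$ has a stopping time with $\mathbb E_\nu[\tau_\delta]\ge D_\nu^{-1}\ln(1/(2.4\delta))$ (Jourdan et al., 2021, Theorem 1). Accordingly, *asymptotic optimality* means $\limsup_{\delta\to0}\mathbb E_\nu[\tau_\delta]/\ln(1/\delta)\le D_\nu^{-1}$. Our proof does not use the lower bound.

## 3 The CombGame Meta-Algorithm

The first $n_0$ rounds play actions that cover all arms. In these rounds we let $w_s$ be the point mass at $A_s$. Each round $s>n_0$ proceeds as follows.

**Estimator.** Fix $c>0$. The exploration bonus $f(s)$ is the solution $y\ge1$ of $y-\ln y=\max\{1,\,2(1+c)\ln s\}$. This is the original bonus with $b=1$. It is nondecreasing and $O(\ln s)$. With $\mu_{s-1}$ the vector of empirical means, the confidence box $\mathcal C_s$ is the product of the intervals

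$$
\mathcal C_{s,a}=\{x\in X_a:\ \tilde N_{s-1,a}\,d_{\mathrm{KL}}(\mu_{s-1,a},x)\le f(s-1)\}.
$$

**Stopping and recommendation rules.** The candidate is $I_s=I^*(\tilde\mu_{s-1})$ for a point $\tilde\mu_{s-1}\in\mathcal M\cap\mathcal C_s$, and is arbitrary if this set is empty. The algorithm returns $I_s$ in the first round $s=\tau_\delta$ in which

$$
\inf_{\lambda\in\Lambda_{I_s}}\langle\tilde N_{s-1},d_{\mathrm{KL}}(\mu_{s-1},\lambda)\rangle>\beta(s-1,\delta).
$$

Jourdan et al. compute minima over the alternative through neighbouring answers. We use the form that appears in their analysis.

The threshold $\beta(t,\delta)$ is nonnegative, nondecreasing in $t$ and $o(t)$. The error probability is controlled through the choice of threshold, which is the subject of a separate result (Jourdan et al., 2021, Theorem 2). The thresholds given there, based on Kaufmann and Koolen (2021), satisfy

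$$
\beta(t,\delta)\le\beta_0(\delta)+\beta_1(t),\qquad \beta_0(\delta)\sim\ln(1/\delta),\qquad \beta_1(t)=o(t). \tag{3}
$$

**Sampling rule.** There are $m=|\mathcal I|$ learners, one per answer. The learner of $I_s$ proposes a distribution $w_s$ on $\mathcal A$, and nature replies with

$$
\lambda_s\in\arg\min_{\lambda\in\Lambda_{I_s}}\langle\tilde w_s,d_{\mathrm{KL}}(\mu_{s-1},\lambda)\rangle .
$$

**Optimism.** That learner then receives the reward vector $r_s$ given by

$$
r_{s,a}=\max\Big\{\frac{f(s-1)}{\tilde N_{s-1,a}},\ \sup_{x\in\mathcal C_{s,a}}d_{\mathrm{KL}}(x,\lambda_{s,a})\Big\}. \tag{4}
$$

By convexity, the supremum can be evaluated at the two endpoints.

**Tracking.** With $W_s=\sum_{j\le s}w_j$, the action $A_s$ minimises $N_{s-1,A}/W_{s,A}$ over the support of $W_s$. For the analysis we let the sampling rule continue after $\tau_\delta$.

**Regret.** The concentration events are

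$$
\mathcal E_t=\big\{\tilde N_{s,a}\,d_{\mathrm{KL}}(\mu_{s,a},\mu_a)\le f(\sqrt t)\ \text{ for all }a\in[d],\ n_0\le s\le t\big\}.
$$

As in the original theorem, the learners enter only through a deterministic nondecreasing regret bound $R_t\ge0$. On $\mathcal E_t$, at every time $u\le t$, each learner satisfies $\max_A\sum_s\langle\mathbf 1_A-\tilde w_s,r_s\rangle\le R_t$, where the sum runs over its own rounds up to $u$. The rewards are $O(\ln t)$ on $\mathcal E_t$ by (6) below. For example, AdaHedge (de Rooij et al., 2014) then has $R_t=O(\sqrt t\ln t)$.

## 4 Sample Complexity Upper Bound

### 4.1 Finite-time Upper Bound

**Theorem 1** (Jourdan et al., 2021, Theorem 3). *Let $\mathcal M$ be bounded as in Section 2.1, and let $R_t=o(t)$. For every $\mu\in\mathcal M$ and $\delta\in(0,1)$, CombGame satisfies*

$$
\mathbb E_\nu[\tau_\delta]\le T_0(\delta)+\frac{2ed}{c^2},
\qquad
T_0(\delta)=\max\Big\{t\in\mathbb N:\ t\le\frac{\beta(t,\delta)}{D_\nu}+C_\nu\big(R_t+h(t)\big)\Big\},
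$$

*where $C_\nu$ and $h(t)=O(\sqrt{t\ln t})$ do not depend on $\delta$. With a threshold satisfying (3), CombGame is asymptotically optimal.*

Our proof gives $C_\nu=(1+\kappa)m/D_\nu$. It holds for any non-anticipating way of sharing the rounds among any number $m$ of learners. With one learner and Gaussian arms, $C_\nu=5/D_\nu$.

**Proof Scheme.** The potential is

$$
\Phi_u=\sum_{s=n_0+1}^{u}\langle\tilde w^*,r_s\rangle .
$$

It starts at zero and never decreases. Fix $t\ge8$ and suppose that $\mathcal E_t$ holds. The first lemma bounds the level of the potential, and the second bounds its steps.

**Lemma 2.** *There is a deterministic nondecreasing $g(t)=O(\sqrt{t\ln t})$ such that, with $\Delta_t=mR_t+g(t)$,*

$$
\Phi_u\le\langle\tilde N_u,d_{\mathrm{KL}}(\mu_u,\lambda)\rangle+\Delta_t
\qquad\text{for all } n_0\le u\le t\text{ and }\lambda\in\Lambda_{I^*}.
$$

**Lemma 3.** *Let $n_0+\lceil\sqrt t\rceil<s\le t$. Then $\mu\in\mathcal C_s$. The step $\Phi_s-\Phi_{s-1}$ is at least $D_\nu$ if $I_s=I^*$, and at least $D_\nu/\kappa$ otherwise.*

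In a correct round, the failed stopping test bounds the infimum over $\lambda$ in Lemma 2. In a wrong round, $\tilde\mu_{s-1}$ is an admissible $\lambda$ and lies in the confidence box. Before stopping, the rounds of Lemma 3 therefore obey the following table.

| Round $s$ | Starting level $\Phi_{s-1}$ is at most | Step is at least |
|---|---|---|
| $I_s=I^*$ | $\beta(t,\delta)+\Delta_t$ | $D_\nu$ |
| $I_s\ne I^*$ | $d\,f(t)+\Delta_t$ | $D_\nu/\kappa$ |

Dividing level by step bounds the number of rounds in each row, and only the first row involves $\delta$. Appendix A contains the complete proof.

## 5 Conclusion

The guarantee of CombGame reduces to counting the steps of a monotone sequence. Several parts of the original proof are no longer needed:

- The minimax theorem and mixed strategies for nature are replaced by (2).
- The separate analysis of wrong candidates is replaced by the second case of Lemma 3. That analysis used Chernoff information, an arm undersampled at the last wrong round, a comparison of bonuses at different times, and two-sided bounds on an auxiliary sum.
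- Three perturbation lemmas and the bounds on sums of ratios are replaced by one identity and one integral comparison.

Our remainder $h$ still depends on $|\mathcal A|$ through tracking, and we have not tried to optimise it.

## Appendix A. Proof of Theorem 1

In A.1–A.3, $t\ge8$ is fixed and $\mathcal E_t$ holds. Two standard facts, on tracking and on concentration, are proved in A.5. The only outside result we use is Ville's inequality: a nonnegative martingale of mean one ever reaches a level $y>0$ with probability at most $1/y$.

### A.1 Estimation Error

By compactness, the constants

$$
D_{\mathcal M}=\max_{\lambda\in\overline{\mathcal M}}\|d_{\mathrm{KL}}(\mu,\lambda)\|_1,
\qquad
L=\max_{a,\ \lambda\in\overline{\mathcal M}}\sqrt2\,\sigma_a\,|\theta_a(\mu_a)-\theta_a(\lambda_a)|
$$

are finite. Define

$$
\omega(n)=\frac{\kappa f(t)}{n}+L\sqrt{\frac{\kappa f(t)}{n}},
\qquad
G(t)=(|\mathcal A|+1)\,\omega(1)+\int_1^t\omega(y)\,dy ,
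$$

and let $\omega_s$ be the vector $(\omega(\tilde N_{s,a}))_{a\in[d]}$. The function $G$ is nondecreasing and $O(\sqrt{t\ln t})$.

Let $n_0\le s\le t$ and $x\in\mathcal C_{s+1,a}$. By sub-Gaussianity, both $x$ and $\mu_a$ are within $\sigma_a(2f(t)/\tilde N_{s,a})^{1/2}$ of $\mu_{s,a}$. Hence $(x-\mu_a)^2\le8\sigma_a^2f(t)/\tilde N_{s,a}$, and (1) gives $d_{\mathrm{KL}}(x,\mu_a)\le\kappa f(t)/\tilde N_{s,a}$. The last bound also holds for $x=\mu_{s,a}$, by the definition of $\mathcal E_t$.

The three-point identity of exponential families reads

$$
d_{\mathrm{KL}}(x,\lambda_a)-d_{\mathrm{KL}}(\mu_a,\lambda_a)=d_{\mathrm{KL}}(x,\mu_a)+(x-\mu_a)\big(\theta_a(\mu_a)-\theta_a(\lambda_a)\big).
$$

For $\lambda\in\overline{\mathcal M}$, sub-Gaussianity bounds the last term in absolute value by $L\sqrt{d_{\mathrm{KL}}(x,\mu_a)}$. Therefore

$$
|d_{\mathrm{KL}}(x,\lambda_a)-d_{\mathrm{KL}}(\mu_a,\lambda_a)|\le\omega_{s,a}
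\qquad\text{for } x\in\mathcal C_{s+1,a}\cup\{\mu_{s,a}\},\ \lambda\in\overline{\mathcal M}. \tag{5}
$$

The first entry of the maximum in (4) is at most $\omega_{s-1,a}$, and (5) bounds the second. So

$$
r_s\le d_{\mathrm{KL}}(\mu,\lambda_s)+\omega_{s-1}\qquad\text{for } n_0<s\le t. \tag{6}
$$

### A.2 Proof of Lemma 2

Fix $\lambda\in\Lambda_{I^*}$ and a round $n_0<s\le u$. Put $\lambda'=\lambda$ if $I_s=I^*$, and $\lambda'=\mu$ otherwise. In both cases $\lambda'\in\Lambda_{I_s}$ and $d_{\mathrm{KL}}(\mu,\lambda')\le d_{\mathrm{KL}}(\mu,\lambda)$. Hence

$$
\begin{aligned}
\langle\tilde w_s,r_s\rangle
&\le\langle\tilde w_s,\ d_{\mathrm{KL}}(\mu_{s-1},\lambda_s)+2\omega_{s-1}\rangle &&\text{by (6) and (5)}\\
&\le\langle\tilde w_s,\ d_{\mathrm{KL}}(\mu_{s-1},\lambda')+2\omega_{s-1}\rangle &&\text{as $\lambda_s$ is a best response}\\
&\le\langle\tilde w_s,\ d_{\mathrm{KL}}(\mu,\lambda)+3\omega_{s-1}\rangle &&\text{by (5).}
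\end{aligned}
$$

Since $\tilde w^*$ is a mixture of actions, each learner has regret at most $R_t$ against it. Summing over $s$ and then applying the tracking bounds of Lemma 4,

$$
\Phi_u\le mR_t+\langle\tilde W_u,d_{\mathrm{KL}}(\mu,\lambda)\rangle+3\sum_{s=n_0+1}^{u}\langle\tilde w_s,\omega_{s-1}\rangle
\le mR_t+\langle\tilde N_u,d_{\mathrm{KL}}(\mu,\lambda)\rangle+|\mathcal A|D_{\mathcal M}+3dG(t).
$$

By (5), replacing $\mu$ with $\mu_u$ on the right costs at most $\langle\tilde N_u,\omega_u\rangle$. This is at most $dG(t)$, because $n\,\omega(n)\le\omega(1)+\int_1^n\omega\le G(t)$ for $1\le n\le t$. The lemma follows with $g(t)=|\mathcal A|D_{\mathcal M}+4dG(t)$. ∎

### A.3 Proof of Lemma 3

Since $f(s-1)\ge f(\sqrt t)$, we have $\mu\in\mathcal C_s$. In particular $\mathcal M\cap\mathcal C_s$ is nonempty and contains $\tilde\mu_{s-1}$.

If $I_s=I^*$, then $\lambda_s\in\Lambda_{I^*}$, and $r_s\ge d_{\mathrm{KL}}(\mu,\lambda_s)$ by (4). So (2) gives $\langle\tilde w^*,r_s\rangle\ge D_\nu$.

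If $I_s\ne I^*$, then $\tilde\mu_{s-1}\in\Lambda_{I^*}$. Both $\mu$ and $\tilde\mu_{s-1}$ lie in $\mathcal C_s$, so sub-Gaussianity and (4) give

$$
(\tilde\mu_{s-1,a}-\mu_a)^2\le 8\sigma_a^2\,\frac{f(s-1)}{\tilde N_{s-1,a}}\le8\sigma_a^2\,r_{s,a}.
$$

By (1), $\kappa r_s\ge d_{\mathrm{KL}}(\mu,\tilde\mu_{s-1})$. So (2) gives $\kappa\langle\tilde w^*,r_s\rangle\ge D_\nu$. ∎

### A.4 Stopping Time Upper Bound

Let $t\ge8$, and suppose that $\mathcal E_t$ holds and $\tau_\delta>t$. For each round $n_0+\lceil\sqrt t\rceil<s\le t$, apply Lemma 2 with $u=s-1$.

- If $I_s=I^*$, take the infimum over $\lambda$. The stopping test failed in round $s$, so $\Phi_{s-1}\le\beta(t,\delta)+\Delta_t$.
- If $I_s\ne I^*$, take $\lambda=\tilde\mu_{s-1}\in\Lambda_{I^*}\cap\mathcal C_s$. The definition of $\mathcal C_s$ gives $\Phi_{s-1}\le d\,f(t)+\Delta_t$.

A nonnegative nondecreasing sequence makes at most $1+x/y$ steps of size at least $y$ from levels at most $x$. With Lemma 3, this yields

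$$
t\le n_0+\lceil\sqrt t\rceil+\Big(1+\frac{\beta(t,\delta)+\Delta_t}{D_\nu}\Big)+\Big(1+\frac{\kappa\,(d\,f(t)+\Delta_t)}{D_\nu}\Big).
$$

Set

$$
C_\nu=\frac{(1+\kappa)m}{D_\nu},\qquad h(t)=g(t)+d\,f(t)+D_\nu\,(n_0+\sqrt t+4)=O(\sqrt{t\ln t}).
$$

The bound on $t$ implies $t+1\le F(t)$, where $F(t)=\beta(t,\delta)/D_\nu+C_\nu(R_t+h(t))$. Since $F$ is nondecreasing, $t+1\le F(t+1)$, and so $t<T_0(\delta)$.

We have $8\le T_0(\delta)<\infty$, because $F(8)\ge2(5+\sqrt8)$ and $F(t)=o(t)$. Thus $\{\tau_\delta>t\}\subset\mathcal E_t^{\complement}$ for all $t\ge T_0(\delta)$. By Lemma 5,

$$
\mathbb E_\nu[\tau_\delta]=\sum_{t\ge0}\mathbb P_\nu(\tau_\delta>t)
\le T_0(\delta)+2ed\sum_{t\ge8}\frac{\ln t}{t^{1+c}}
\le T_0(\delta)+2ed\int_1^\infty\frac{\ln y}{y^{1+c}}\,dy
=T_0(\delta)+\frac{2ed}{c^2}.
$$

Finally, assume (3) and fix $\eta\in(0,1)$. There is $t_\eta$, independent of $\delta$, such that $F(t)\le\beta_0(\delta)/D_\nu+\eta t$ for all $t\ge t_\eta$. Hence

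$$
T_0(\delta)\le\max\Big\{t_\eta,\ \frac{\beta_0(\delta)}{(1-\eta)D_\nu}\Big\}.
$$

Dividing by $\ln(1/\delta)$ and letting $\delta\to0$, then $\eta\to0$, proves asymptotic optimality. ∎

### A.5 Technical Arguments

#### A.5.1 Tracking

**Lemma 4.** *For every arm $a$ and all $s\ge n_0$, $\tilde W_{s,a}\le\tilde N_{s,a}+|\mathcal A|-1$. Moreover, $\sum_{s=n_0+1}^t\tilde w_{s,a}\,\omega(\tilde N_{s-1,a})\le G(t)$.*

*Proof.* For $s>n_0$, the entries of $N_{s-1}$ sum to $s-1$ and those of $W_s$ sum to $s$. So the tracked action satisfies $N_{s-1,A_s}<W_{s,A_s}$. Starting from $N_{n_0}=W_{n_0}$, induction gives $N_{s,A}\le W_{s,A}+1$ for all $A$. Summing over the actions that do not contain $a$ gives $s-\tilde N_{s,a}\le s-\tilde W_{s,a}+|\mathcal A|-1$, which is the first claim.

It follows that $\tilde N_{s-1,a}\ge\max\{1,\,y-|\mathcal A|\}$ for $s>n_0$ and every $y\in[\tilde W_{s-1,a},\tilde W_{s,a}]$. These intervals have lengths $\tilde w_{s,a}$ and lie end to end in $[0,t]$. Since $\omega$ is nonincreasing, the sum is at most $\int_0^t\omega(\max\{1,y-|\mathcal A|\})\,dy\le G(t)$. ∎

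#### A.5.2 Concentration

**Lemma 5.** *For $t\ge8$, $\mathbb P_\nu(\mathcal E_t^{\complement})\le2ed\,t^{-(1+c)}\ln t$.*

*Proof.* View the successive samples of arm $a$ as an infinite i.i.d. sequence, and let $\hat\mu_n$ be the mean of the first $n$. For real $k\ge1$ and $x>0$,

$$
\mathbb P_\nu\big(\exists n\ge k:\ d_{\mathrm{KL}}(\hat\mu_n,\mu_a)>x\big)\le2e^{-kx}. \tag{7}
$$

To see this, take $z>\mu_a$ with $d_{\mathrm{KL}}(z,\mu_a)=x$. If there is no such $z$, an upward deviation of this size is impossible. The likelihood ratio of mean $z$ against mean $\mu_a$ is the mean-one martingale

$$
\exp\Big(n\big[x+(\hat\mu_n-z)(\theta_a(z)-\theta_a(\mu_a))\big]\Big).
$$

It is at least $e^{kx}$ when $n\ge k$ and $\hat\mu_n\ge z$. By Ville's inequality, upward deviations have probability at most $e^{-kx}$. Downward deviations are symmetric, which proves (7).

Let $\alpha=f(\sqrt t)$, so that $\alpha>1$ and $\alpha e^{-\alpha}=t^{-(1+c)}$. Let $\gamma=\alpha/(\alpha-1)$. By convexity, $\ln\gamma=\int_{\alpha-1}^{\alpha}dy/y\ge1/(\alpha-\frac12)$. Since $\ln t\ge2$, the range $[1,t]$ is covered by at most $(\alpha-\frac12)\ln t+1\le\alpha\ln t$ intervals of the form $[k,\gamma k]$ with $k\ge1$.

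If $n\,d_{\mathrm{KL}}(\hat\mu_n,\mu_a)>\alpha$ for some $n\in[k,\gamma k]$, then $d_{\mathrm{KL}}(\hat\mu_n,\mu_a)>(\alpha-1)/k$. By (7), this has probability at most $2e^{1-\alpha}$. A union bound over intervals and arms gives $\mathbb P_\nu(\mathcal E_t^{\complement})\le2ed\,\alpha e^{-\alpha}\ln t$. ∎

## Appendix B. Unrestricted Confidence Intervals

This appendix is not needed for Theorem 1. It treats an arbitrary sub-Gaussian family with $X_a$ the whole range of means, where the second bound in (1), like the Lipschitz property, can fail far from $\mu_a$.

That bound was needed only to obtain (6), since every other use of (5) is at an empirical mean. Choose $\kappa$ so that it holds on a neighbourhood of each $\mu_a$. By the distance estimate in A.1, there is a constant $c_0$ such that, on $\mathcal E_t$, the interval $\mathcal C_{s,a}$ lies in this neighbourhood whenever $\tilde N_{s-1,a}\ge c_0f(t)$.

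Let $\rho_t$ be a deterministic nondecreasing bound on the rewards up to time $t$ on $\mathcal E_t$. Add $\rho_t\mathbf 1\{n<c_0f(t)\}$ to $\omega(n)$. Then $\omega$ is still nonincreasing and (6) holds in every round, so the rest of the proof applies unchanged. The only effect is an extra term $O(\rho_t\ln t)$ in $h(t)$.

If $\rho_t=O(\ln t)$, this term does not change the order of $h$. If $R_t$ is at least of order $\rho_t\sqrt t$, as the usual worst-case regret guarantees are, the term is absorbed by enlarging $C_\nu$. In either case the conclusion of Theorem 1 holds as stated.
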